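\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ns}{\mathrm{N}_{\sigma}}
\newcommand{\No}{\mathrm{N}_{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title[Periodic trajectories and a cubic switching threshold]{Periodic trajectories and a cubic switching threshold for three-dimensional switched systems with a stable subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}

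\begin{abstract}
Kundu, Chatterjee and Liberzon proposed to study input-to-state stability (ISS) under signals whose number of switches grows faster than an affine function of time. We ask at what growth rate this becomes ISS under arbitrary switching. In dimension three the threshold is exactly cubic, for $C^2$ families that are Lyapunov stable and practically ISS under arbitrary switching. ISS under all signals of switching frequency at most $\nu(t)$ implies uniform ISS under arbitrary switching, for every such family, if and only if $\nu(t)/t^2\to+\infty$. The proof rests on a Poincar\'e--Bendixson theorem in $\R^3$ that needs neither linearity nor homogeneity. If one subsystem is globally asymptotically stable and some trajectory of the convexified system stays in a compact set not containing the origin, then the convexified system has a nonzero periodic, possibly constant, trajectory. In dimension four this theorem fails and there is no polynomial threshold.
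\end{abstract}
\maketitle

\section{Introduction}
A switched system follows, at each time, one member of a family of systems, chosen by a switching signal. Its stability may be required under all signals or only under a constrained class of them \cite{Lib}. This article concerns the point at which the two requirements merge.

The standard constraint is an average dwell time \cite{HM}, which bounds the number of switches on an interval by an affine function of its length. Input-to-state stability (ISS) under this constraint was established in \cite{VCL}. Signals of unbounded switching frequency were considered in \cite{KC}, and Kundu, Chatterjee and Liberzon \cite{KCL} formulated ISS conditions for nonlinear systems in which the affine bound is replaced by a general function of the position and the length of the interval. Their formulation raises the following question. \emph{How fast can that function grow before it stops being a constraint, in the sense that ISS under it already forces ISS under arbitrary switching?}

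Affine growth is always a real constraint, since there are systems that are stable under every dwell time but not under arbitrary switching; see \cite{JN}. At the other extreme, the relaxation theorem of \cite{ISW} approximates any trajectory of the convexified system for all time by a switched trajectory, but it gives no bound on the number of switches. We obtain a sharp bound in dimension three by first finding a \emph{periodic} trajectory of the convexified system.

In the plane, periodic trajectories come from the Poincar\'e--Bendixson theory of differential inclusions \cite[\S13]{Fil}. In $\R^3$ they were obtained for classes of linear switched systems in \cite{PR,CGM}. The strongest result known to us is due to Bochi and Morris \cite{BM} and covers homogeneous switched systems in $\R^3$. In these works the scaling symmetry reduces the dynamics to a surface. A general nonlinear system has no such reduction, and the Poincar\'e--Bendixson theorem is of course false for vector fields on $\R^3$. We show that a single stable subsystem restores it. Our contributions are as follows.
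\begin{itemize}[label=$\circ$,leftmargin=*]
\item If one member of a locally Lipschitz family on $\R^3$ is globally asymptotically stable, and a trajectory of the convexified system stays in a compact set not containing the origin, then that system has a nonzero periodic, possibly constant, trajectory (Theorem \ref{t:pb}).
\item For $C^2$ families on $\R^3$ that are Lyapunov stable and practically ISS under arbitrary switching, a superquadratic bound on the switching frequency is no constraint at all (Theorem \ref{t:iss}). The number of switches then grows faster than $t^3$. In the plane the exponents drop by one.
\item Every other bound is a real constraint, already for two polynomial subsystems (Theorem \ref{t:sharp}).
\end{itemize}

We fix the setting in \S\ref{s:prelim} and state the results in \S\ref{s:main}. The extremal example is in \S\ref{s:ex}. In \S\ref{s:disc} we compare with earlier work and treat dimension four. After the concluding remarks of \S\ref{s:conc}, all proofs are given in \S\ref{s:proofs}.

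\textbf{Notations}: $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, and $B_r$ is the closed ball of radius $r$ about the origin. The essential supremum norm on an interval $I$ is $\norm{\cdot}_I$, written $\norm{\cdot}_\infty$ when $I=[0,+\infty[$. In estimates, $c$ and $C$ are positive constants that may change from line to line.

\section{Preliminaries}\label{s:prelim}
Let $\mathcal P=\{1,\dots,N\}$. For $i\in\mathcal P$ let $f_i:\R^d\times\R^m\to\R^d$ be locally Lipschitz with $f_i(0,0)=0$. We study
\begin{equation}\label{e:sys}
\dot x(t)=f_{\sigma(t)}\bigl(x(t),v(t)\bigr),\qquad x(0)=x_0,\quad t\ge0.
\end{equation}
The input $v$ is measurable and essentially bounded. The signal $\sigma$ belongs to the set $\cS$ of right-continuous maps $[0,+\infty[\,\to\mathcal P$ with finitely many switches on bounded intervals. A trajectory with $v\equiv0$ is called \emph{unforced}.

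\begin{definition}
System \eqref{e:sys} is \emph{uniformly ISS} over $\cS'\subset\cS$ if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that
\[
\norm{x(t)}\le\beta(\norm{x_0},t)+\chi(\norm v_{[0,t]})
\]
for all $\sigma\in\cS'$, $x_0$, $v$ and $t\ge0$. It is \emph{ISS for $\sigma$} if this holds with $\cS'=\{\sigma\}$.
\end{definition}
As in \cite{KCL}, the initial time is $0$.

\subsection{Properties of the family of systems}
Put $g_i=f_i(\cdot,0)$. We call subsystem $i$ \emph{GAS} if the origin is globally asymptotically stable for $g_i$. The \emph{convexified system} is
\begin{equation}\label{e:inc}
\dot x\in F(x),
\end{equation}
where $F(x)=\operatorname{co}\{g_1(x),\dots,g_N(x)\}$. Its absolutely continuous solutions are called \emph{relaxed trajectories}. They are the solutions of $\dot x=\sum_iu_i(t)g_i(x)$ for measurable controls $u$ with values in the probability simplex. Concatenations and locally uniform limits of relaxed trajectories are relaxed trajectories. On a compact interval every relaxed trajectory is a uniform limit of unforced trajectories with the same initial state \cite{Fil,ISW}.

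\begin{definition}
A \emph{cycle} is a periodic solution of \eqref{e:inc}, possibly constant, with values in $\R^d\setminus\{0\}$.
\end{definition}

For the ISS equivalence we exclude a loss of stability at the origin or at infinity.

\begin{assumption}\label{a:main}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item (Lyapunov stability.) For each $\eps>0$ there is $\delta>0$ such that, for every $\sigma\in\cS$, unforced trajectories starting in $B_\delta$ stay in $B_\eps$.
\item (Practical ISS.) There are $\beta_0\in\mathcal{KL}$, $\chi_0\in\mathcal K_\infty$ and $c_0\ge0$ such that $\norm{x(t)}\le\beta_0(\norm{x_0},t)+\chi_0(\norm v_{[0,t]})+c_0$ for all $\sigma\in\cS$, $x_0$, $v$ and $t\ge0$.
\end{enumerate}
\end{assumption}

\begin{remark}
The assumption holds if the subsystems share one Lyapunov function near the origin and one ISS-Lyapunov function outside a large ball. Nothing is required in between.
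\end{remark}

\subsection{Properties of the switching signal}
Let $\Ns(s,t)$ be the number of switches on $]s,t]$. A \emph{rate} is a nondecreasing function $\nu:[0,+\infty[\,\to\,]0,+\infty[$. Let $\cS(\nu,\No)$ consist of the signals with
\begin{equation}\label{e:rate}
\Ns(s,t)\le\No+\int_s^t\nu(\tau)\,d\tau\qquad\text{for all }0\le s<t,
\end{equation}
and put $\cS(\nu)=\bigcup_{\No>0}\cS(\nu,\No)$. This is the bound of \cite{KCL} with the class $\mathcal{FK}_\infty$ function $\rho(r,s)=\int_r^{r+s}\nu$, applied to the total number of switches. We allow all transitions and do not constrain activation times. A constant rate is an average dwell time condition. If $\nu_1(t)\le\nu_2(t)$ for all large $t$, then $\cS(\nu_1)\subset\cS(\nu_2)$.

\section{Main Results}\label{s:main}
We state the first theorem for general differential inclusions, since the proof is the same. It applies to the convexified system as soon as one subsystem is GAS.

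\begin{theorem}\label{t:pb}
Let $F$ be an upper semicontinuous set-valued map on $\R^3$ with compact convex values. Suppose that $F$ has a locally Lipschitz selection $g$ for which the origin is globally asymptotically stable. If some solution of \eqref{e:inc} stays in a compact subset of $\R^3\setminus\{0\}$ for all $t\ge0$, then \eqref{e:inc} has a cycle.
\end{theorem}

A cycle can be followed forever with polynomially many switches, in any dimension.

\begin{proposition}\label{p:follow}
Let $d\ge2$ and let every $g_i$ be $C^2$. If there is a cycle, then there are $C>0$ and $\sigma\in\cS\bigl(C(1+t)^{d-1}\bigr)$ for which some unforced trajectory stays in a compact subset of $\R^d\setminus\{0\}$ for all $t\ge0$. In particular $\Ns(0,t)=O(t^d)$.
\end{proposition}

The next two theorems answer the question of the introduction.

\begin{theorem}\label{t:iss}
Let $d\in\{2,3\}$, let every $g_i$ be $C^2$, and let Assumption \ref{a:main} hold. Let $\nu$ be a rate with
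\begin{equation}\label{e:thr}
\lim_{t\to+\infty}\frac{\nu(t)}{t^{d-1}}=+\infty.
\end{equation}
Then the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item \eqref{e:sys} is ISS for each $\sigma\in\cS(\nu)$;
\item some subsystem is GAS and there is no cycle;
\item \eqref{e:sys} is uniformly ISS over $\cS$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:sharp}
Let $d\in\{2,3\}$ and let $\nu$ be a rate that violates \eqref{e:thr}. There is a family of two polynomial systems $f_i(x,v)=g_i(x)+v$ on $\R^d$, satisfying Assumption \ref{a:main}, that is uniformly ISS over $\cS(\nu,\No)$ for every $\No$ and is not ISS for some $\sigma\in\cS$.
\end{theorem}

\begin{remark}
In (a) the functions $\beta$ and $\chi$ may depend on $\sigma$. The equivalence of (b) and (c) needs only locally Lipschitz $f_i$.
\end{remark}

\begin{remark}
Theorem \ref{t:pb} and Proposition \ref{p:follow} do not use Assumption \ref{a:main}. Thus for any $C^2$ family on $\R^3$ with a GAS member, if some signal keeps an unforced trajectory in a compact subset of $\R^3\setminus\{0\}$, then so does a signal with $O(t^3)$ switches up to time $t$.
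\end{remark}

\section{Example}\label{s:ex}
The family of Theorem \ref{t:sharp} is explicit. For $d=3$ put $W(x)=\sum_{j}(x_j^2-1)^2$ and consider
\begin{equation}\label{e:ex}
\begin{aligned}
\dot x_1&=\bigl(\pm1-\kappa W(x)\bigr)x_1+v_1,\\
\dot x_2&=\bigl(\mp1-\kappa W(x)\bigr)x_2+v_2,\\
\dot x_3&=\bigl(x_1^2+x_2^2-2-\kappa W(x)\bigr)x_3+v_3.
\end{aligned}
\end{equation}
The two choices of sign are the two subsystems, and $\kappa>0$ is a parameter. For $d=2$ delete the third equation and the third term of $W$. The point $(1,\dots,1)$ is an equilibrium of the average of the two subsystems, and hence a cycle. By Proposition \ref{p:follow}, $O(t^d)$ switches can prevent convergence to the origin. This order is necessary.

\begin{proposition}\label{p:ex}
Let $d\in\{2,3\}$. There are $\kappa_0,c_*>0$ with the following property. If $\kappa\ge\kappa_0$, and an unforced solution of \eqref{e:ex} on a half-line $[t_0,+\infty[$ does not tend to the origin, then its signal satisfies
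\[
\liminf_{t\to+\infty}t^{-d}\,\Ns(0,t)\ge c_*\kappa.
\]
\end{proposition}

The quantity $\ln|x_1/x_2|$ moves with velocity $\pm2$, and its square causes an irreversible loss in $\ln|x_1x_2|$. This is the classical mechanism behind the counterexamples in \cite{ISW}. The third equation integrates the loss once more, which raises the exponent from $2$ to $3$.

\section{Discussion}\label{s:disc}
\begin{remark}
A bound $\Ns(r,r+s)\le\No+\rho(r,s)$ can go beyond average dwell time only if $\rho$ depends on $r$. Otherwise, cutting an interval into pieces of length at most one gives $\Ns(r,r+s)\le(s+1)(\No+\rho(0,1))$. This applies to the functions of order $s^{3/2}$ in the numerical example of \cite{KCL}, and it is the reason for the form of \eqref{e:rate}.
\end{remark}

\begin{remark}
Like \cite{BM}, the proof of Theorem \ref{t:pb} works with recurrent points of the time shift on a space of trajectories. In place of rays we project along the orbits of the stable subsystem. Trajectories over the same point of the resulting sphere are not related by any symmetry, and one can pass between them in one direction only. A closed projected curve therefore need not give a cycle. We instead find two trajectories that run over the same arc in opposite directions, placed so that each can be joined to the other.
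\end{remark}

In dimension four, periodic signals no longer decide stability even for linear systems \cite{Mor}. For nonlinear systems the polynomial threshold disappears as well.

\begin{proposition}\label{p:four}
Let $\nu(t)=e^{\sqrt t}$. There is a family of two polynomial systems $f_i(x,v)=g_i(x)+v$ on $\R^4$, satisfying Assumption \ref{a:main}, that is uniformly ISS over $\cS(\nu,\No)$ for every $\No$ but not over $\cS$. It has no cycle, although a relaxed trajectory stays in a compact subset of $\R^4\setminus\{0\}$.
\end{proposition}

\section{Concluding remarks}\label{s:conc}
In $\R^3$, one globally asymptotically stable subsystem is enough to produce a cycle from any relaxed trajectory that stays bounded and away from the origin. For $C^2$ families satisfying Assumption \ref{a:main}, this puts the boundary between constrained and arbitrary switching at $t^3$ switches. We have not determined whether part (i) of that assumption can be removed from Theorem \ref{t:iss}, and we have not treated constraints on activation times.

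\section{Proofs}\label{s:proofs}
\subsection{Existence of a cycle}
A \emph{triod} is a homeomorphic copy of the letter Y. Besides the Schoenflies theorem we use three classical facts.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item Let $X$ be a nonempty compact metric space without isolated points, and let $\mathcal D\subset X^2$ be a countable intersection of dense open sets. Then there is an uncountable $\mathcal C\subset X$ with $(x,y)\in\mathcal D$ for all distinct $x,y\in\mathcal C$ (Mycielski; see \cite[Theorem 19.1]{Kec}).
\item Every family of pairwise disjoint triods in the $2$-sphere is countable \cite{Moo}.
\item A continuous image of $[0,1]$ in a metric space is arcwise connected. If it contains no triod, it is a point, an arc or a simple closed curve \cite[Chapters VIII--IX]{Nad}.
\end{enumerate}

Let $F$ and $g$ be as in Theorem \ref{t:pb}. In this subsection a \emph{trajectory} is a solution of \eqref{e:inc} in $\R^3\setminus\{0\}$. By \cite{LSW} there is a smooth, proper, positive definite $V$ with $\langle\nabla V,g\rangle<0$ off the origin. Along each nonzero maximal orbit of $g$, the function $V$ decreases strictly from $+\infty$ to $0$. Let $\Sigma=\{V=1\}$, and let $\pi(x)$ be the point where the orbit through $x$ meets $\Sigma$. Then
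\[
(V,\pi):\R^3\setminus\{0\}\longrightarrow\,]0,+\infty[\,\times\Sigma
\]
is a homeomorphism. So the closed surface $\Sigma$ is connected and simply connected, that is, a sphere.

We call $\pi(x)$ the \emph{shadow} of $x$ and say that $x$ lies \emph{over} $\pi(x)$. Of two points with the same shadow, the one with larger $V$ is \emph{higher}. Following $g$ gives a trajectory from the higher point to the lower one, which we call a \emph{fall}.

\begin{lemma}\label{l:gate}
Let $p\ne0$ and $0\notin F(p)$. There are an arbitrarily small compact neighbourhood $U$ of $\pi(p)$, a neighbourhood $U'\subset\operatorname{int}U$ of $\pi(p)$, a number $\eps>0$, and a continuous $h:\pi^{-1}(U)\to\R$ with $h(p)=0$, such that every trajectory lying over $U$ has these properties:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $h$ is nonincreasing along it;
\item if it starts over $U'$ with $h\le\eps$ and ends over $\partial U$, then $h<0$ at its end;
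\item if it starts over $\partial U$ and ends over $U'$ with $h\ge-\eps$, then $h>0$ at its start.
\end{enumerate}
\end{lemma}

\begin{proof}
By separation and upper semicontinuity there are a closed ball $B\not\ni0$ about $p$ and an affine function $\ell$ with $\ell(p)=0$ such that $\frac d{dt}\ell\le-1$ along trajectories in $B$. Let $D$ be a small closed disc about $p$ in the plane $\{\ell=0\}$. An orbit of $g$ joining two points of $D$ would have to leave $B$, so $V$ would drop along it by a fixed positive amount. Hence $\pi$ is injective on $D$ if $D$ is small. By invariance of domain, $U=\pi(D)$ is a neighbourhood of $\pi(p)$.

Let $\varphi$ be the flow of $g$, and choose $\tau>0$ with $X=\varphi_{[-\tau,\tau]}(D)\subset B$. Then $\ell\ge\tau$ on $\varphi_{-\tau}(D)$ and $\ell\le-\tau$ on $\varphi_\tau(D)$. Let $h$ be $\ell$ truncated to $[-\tau,\tau]$ on $X$, let $h=\tau$ above $X$, and let $h=-\tau$ below $X$. This function is continuous on $\pi^{-1}(U)$. Along a trajectory over $U$ it satisfies $\frac d{dt}h\le-1$ while $|h|<\tau$. This gives (i).

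Take a compact neighbourhood $U'\subset\operatorname{int}U$ of $\pi(p)$. The parts of $X$ over $U'$ and over $\partial U$ are disjoint compact sets, and $F$ is bounded on $X$. So a trajectory in $X$ needs at least some time $\tau'>0$ to join them. Let $\eps<\min\{\tau,\tau'\}$. If (ii) failed, we would have $0\le h\le\eps$ along the whole trajectory, and yet $h$ would drop by at least $\tau'$. The same argument with $-\eps\le h\le0$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pb}]
Suppose that there is no cycle. Then $0\notin F(x)$ for $x\neq0$. Moreover, every trajectory satisfies
\begin{equation}\label{e:desc}
s<t\ \text{ and }\ \pi(x(s))=\pi(x(t))\quad\Longrightarrow\quad V(x(t))<V(x(s)),
\end{equation}
since otherwise a fall from $x(t)$ to $x(s)$, possibly of zero duration, would close a cycle.

Write $x^a=x(\cdot+a)$. By the Arzel\`a--Ascoli theorem, the shifts of the given solution accumulate, locally uniformly as $a\to+\infty$, on a nonempty compact shift-invariant set of trajectories defined on $\R$. Let $\cM$ be a minimal nonempty compact shift-invariant subset of it. Let $K=\{x(0):x\in\cM\}$, a compact subset of $\R^3\setminus\{0\}$. By minimality,
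\begin{equation}\label{e:rec}
\text{for all $x,y\in\cM$ there are $a_n\to+\infty$ with $y^{a_n}\to x$.}
\end{equation}
A \emph{piece} is the restriction of an element of $\cM$ to a compact interval.

\smallskip\emph{Step 1: Uncountably many elements of $\cM$ have pairwise disjoint shadows.}
For a positive integer $L$, let $\mathcal D_L$ be the open set of pairs $(x,y)\in\cM^2$ such that $\pi(x([-L,L]))$ and $\pi(y([-L,L]))$ are disjoint. We show that it is dense.

Let $O_1,O_2\subset\cM$ be nonempty and open, and let $z\in\cM$. By \eqref{e:rec} there are $a$ and $b>a+2L$ with $z^a\in O_1$ and $z^b\in O_2$. There are also $a_n>b+2L$ with $z^{a_n}\in O_1$ and $z^{a_n}\to z^a$. Suppose that no pair $(z^{a_n},z^b)$ lies in $\mathcal D_L$. Then there are $s_n,t_n\in[-L,L]$ such that $z(a_n+s_n)$ and $z(b+t_n)$ have the same shadow. By \eqref{e:desc} the first point is the lower one. Passing to a subsequence, we obtain $s,t\in[-L,L]$ with
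\[
\pi(z(a+s))=\pi(z(b+t)),\qquad V(z(a+s))\le V(z(b+t)).
\]
Since $a+s<b+t$, this contradicts \eqref{e:desc}.

So $\mathcal D_L$ is dense. As it misses the diagonal, $\cM$ has no isolated points. Applying (T1) to $\bigcap_L\mathcal D_L$ gives an uncountable $\mathcal C\subset\cM$ whose members have pairwise disjoint shadows $\pi(x(\R))$.

\smallskip\emph{Step 2: A piece that runs over an arc.}
By (T2) some $x^*\in\mathcal C$ has a shadow that contains no triod. Let $J$ be the shadow of any piece of $x^*$. No element of $\cM$ stays over $J$ for all large times. Otherwise \eqref{e:rec} would give $\pi(K)\subset J$, whereas the other members of $\mathcal C$ avoid $J$. By compactness of $\cM$ it follows that
\begin{equation}\label{e:dur}
\text{pieces over a small enough neighbourhood of $J$ have bounded duration.}
\end{equation}
Also, $J$ is not a simple closed curve, because the shadow of $x^*$ leaves $J$ and would then contain a triod. By (T3), $J$ is a point or an arc.

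Choose $p,q\in K$ with distinct shadows, such that $p$ is the highest point of $K$ over $\pi(p)$ and $q$ is the lowest point of $K$ over $\pi(q)$. Lemma \ref{l:gate} gives $U_p,U_p',h_p$ and $U_q,U_q',h_q$, with $U_p\cap U_q=\emptyset$ and a common $\eps$. Both functions are nonincreasing along falls. So $h_p\le0$ on the part of $K$ over $\pi(p)$, and $h_q\ge0$ on the part over $\pi(q)$. Since $K$ is compact, we may shrink $U_p'$ and $U_q'$ so that
\begin{equation}\label{e:topbot}
h_p\le\eps\ \text{ on }K\cap\pi^{-1}(U_p'),\qquad h_q\ge-\eps\ \text{ on }K\cap\pi^{-1}(U_q').
\end{equation}

By \eqref{e:rec}, $x^*$ has a piece $A$ that starts so close to $q$, and ends so close to $p$, that
\begin{equation}\label{e:ends}
\begin{gathered}
\text{$A$ starts over a point $a\in U_q'$ with $h_q\le\eps$,}\\
\text{$A$ ends over a point $b\in U_p'$ with $h_p\ge-\eps$.}
\end{gathered}
\end{equation}
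Stop $A$ at the first time it lies over $b$, and start it at the last earlier time it lies over $a$. By \eqref{e:desc} this can only raise its end and lower its start, so \eqref{e:ends} persists. The shadow $J$ of $A$ is now an arc with endpoints $a$ and $b$.

\smallskip\emph{Step 3: Some piece $A'$ runs over $J$ from $b$ to $a$.}
By the Schoenflies theorem, identify $\Sigma$ with $\R^2\cup\{\infty\}$ so that $J=[-1,1]\times\{0\}$ and $a=(-1,0)$. Fix $\eta\in\,]0,1/2[$ and put
\[
l=1-\eta,\qquad Q=[-l,l]\times[-\eta,\eta].
\]
A \emph{crossing} of $y\in\cM$ is the shadow of a piece of $y$ that runs from the left side of $Q$ to the right side, avoids the corners, and lies in the interior of $Q$ at all intermediate times.

Every $y\in\mathcal C\setminus\{x^*\}$ has pieces that approximate $A$ uniformly, and its shadow avoids $J$. So it has a sequence of crossings whose initial ordinates are nonzero, have constant sign, and tend to $0$. Among any three such elements, two have the same sign; call them $y$ and $z$. Then some crossing $\gamma$ of $y$ starts strictly between the initial points of two crossings of $z$.

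Let $Z$ be the shadow of a piece of $z$ that contains both of these crossings. It is compact, connected and disjoint from the shadow of $y$. Let $O$ be the component of $Q\setminus Z$ that contains $\gamma$. Two paths in $Q$ whose endpoints alternate on $\partial Q$ must meet. Hence $O$ meets neither horizontal side of $Q$. Define
\[
\Theta:\Sigma\setminus Z\to\R/2l\mathbb Z
\]
to be the abscissa on $O$ and the constant $l$ elsewhere. The set $O$ is closed in $\Sigma\setminus Z$. Its boundary there lies on the vertical sides of $Q$, where the abscissa is $\pm l\equiv l$. So $\Theta$ is continuous.

Since $Z$ is connected and $\Sigma$ is a sphere, every component of $\Sigma\setminus Z$ is simply connected. On the component that contains the shadow of $y$, the map $\Theta$ therefore has a continuous real lift $\widetilde\Theta$. Normalize it to be $-l$ at the initial point of $\gamma$, so that it is $l$ at the final point. By \eqref{e:rec} the shadow of $y$ later returns arbitrarily close to the initial point of $\gamma$, where $\widetilde\Theta<-l+\eta$. So along some piece of $y$ the lift passes from $l-\eta$ to $-l+\eta$ while staying between these values. The shadow of this piece lies in $O\subset Q$, and its abscissa equals $\widetilde\Theta$.

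For each $\eta$ we have thus found a piece over $Q$ whose shadow runs from abscissa $1-2\eta$ to abscissa $-1+2\eta$. Let $\eta\to0$. By \eqref{e:dur} and compactness of $\cM$, a subsequence of these pieces converges, after time shifts, to a piece $A'$ that lies over $J$, starts over $b$ and ends over $a$.

\smallskip\emph{Step 4: Closing a cycle.}
Order $J$ from $a$ to $b$. Let $a'$ be its first point on $\partial U_q$, and $b'$ its last point on $\partial U_p$. The subarcs $[a,a']\subset U_q$ and $[b',b]\subset U_p$ are disjoint. Let
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $\xi_1$ be the first point of $A$ over $a'$, and $\xi_2$ the last point of $A$ over $b'$;
\item $\xi_3$ be the first point of $A'$ over $b'$, and $\xi_4$ the last point of $A'$ over $a'$.
\end{itemize}
Then $\xi_1$ precedes $\xi_2$ on $A$, and $\xi_3$ precedes $\xi_4$ on $A'$. The piece $A$ lies over $[a,a']$ before $\xi_1$ and over $[b',b]$ after $\xi_2$. So \eqref{e:ends} and Lemma \ref{l:gate} give $h_q(\xi_1)<0$ and $h_p(\xi_2)>0$. The piece $A'$ lies in $K$, so \eqref{e:topbot} and Lemma \ref{l:gate} give in the same way $h_p(\xi_3)<0$ and $h_q(\xi_4)>0$.

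Thus $\xi_2$ is higher than $\xi_3$, and $\xi_4$ is higher than $\xi_1$. Follow $A$ from $\xi_1$ to $\xi_2$, fall to $\xi_3$, follow $A'$ to $\xi_4$, and fall to $\xi_1$. This is a cycle, a contradiction.
\end{proof}

\subsection{Following a cycle}
Matching iterated integrals of the control is a standard way to obtain higher-order approximations; see, e.g., \cite{GK}. We need the following version.

\begin{lemma}\label{l:mom}
For a simplex-valued measurable $u$ on $[0,h]$ put
\[
a_i=\int_0^hu_i(t)\,dt,\qquad a_{ij}=\iint_{0<s<t<h}u_i(s)u_j(t)\,ds\,dt.
\]
There is a vertex-valued control with at most $N^2$ intervals of constancy that has the same numbers $a_i$ and $a_{ij}$.
\end{lemma}

\begin{proof}
First let $u$ be piecewise constant and vertex-valued. Fix $i$ and vary only the durations of the intervals assigned to $i$. The $N$ numbers $a_i$ and $a_{ij}$, $j\ne i$, are linear in these durations. By Carath\'eodory's theorem for cones, they can be retained with nonnegative durations of which at most $N$ are nonzero. The identities $a_{ii}=a_i^2/2$ and $a_{ji}=a_ia_j-a_{ij}$ show that the other numbers involving $i$ are retained too. Those not involving $i$ do not change. Do this for each $i$ in turn.

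A general $u$ is a weak-$*$ limit of such controls, and the $a_i$ and $a_{ij}$ are continuous under this convergence. The vertex-valued controls with at most $N^2$ intervals form a compact set, so we may pass to the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:follow}]
If some $g_i$ vanishes off the origin, a constant signal will do, so assume that none does. Let $\bar x$ be a cycle with period $T>0$ and control $u$, and put $p=\bar x(0)$. All trajectories constructed below stay close to the cycle. We may therefore cut the $g_i$ off outside a large ball.

Let $\Phi$ be the transition matrix of $\dot e=\sum_iu_i(t)Dg_i(\bar x(t))e$. Choose $i_0$ such that $u_{i_0}$ is not zero almost everywhere. The integrand in
\[
w=\int_0^{T_1}\Phi(T,t)\,u_{i_0}(t)\,g_{i_0}(\bar x(t))\,dt
\]
is then not zero almost everywhere on $[0,T]$, so $w\ne0$ for some $T_1\in\,]0,T[$. For $|\theta|\le1/2$, let $P(\xi,\theta)$ be the state reached at time $T$ from $\xi$ under $u$, when $g_{i_0}$ is multiplied by $1+\theta$ during $[0,T_1]$. The map $P$ is $C^2$, and
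\[
P(p,0)=p,\qquad \partial_\xi P(p,0)=M:=\Phi(T,0),\qquad\partial_\theta P(p,0)=w.
\]

Divide each of $[0,T_1]$ and $[T_1,T]$ into $n$ equal cells, and replace $u$ on each cell by the control of Lemma \ref{l:mom}. This defines a continuous map $P_n(\xi,\theta)$. Over a cell of length $h$, either control moves a state $\xi$ to
\[
\xi+\sum_ia_ig_i(\xi)+\sum_{i,j}a_{ij}Dg_j(\xi)g_i(\xi)+O(h^3),
\]
where the fields include the factor $1+\theta$ when it applies. By Gronwall's inequality, $\norm{P_n-P}\le Cn^{-2}$ uniformly, and the intermediate states differ by at most $C/n$.

Running $(1+\theta)g_{i_0}$ for a time $s$ is the same as running $g_{i_0}$ for a time $(1+\theta)s$. So $P_n(\cdot,\theta)$ is realized by a switching signal of duration at least $T/2$. This signal consists of $2n$ cells of length at least $c/n$, each with at most $N^2$ intervals of constancy. We call it a \emph{round}.

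Put $\theta(e)=-\langle w,Me\rangle/\norm w^2$. For small $e$,
\[
P_n(p+e,\theta(e))=p+\Lambda e+R_n(e),\qquad\norm{R_n(e)}\le C(\norm e^2+n^{-2}),
\]
where $\Lambda=(I-ww^\top/\norm w^2)M$. Let $E$ be the spectral projection of $\Lambda$ for the eigenvalues of modulus less than one. The matrix $\Lambda$ is singular, so $I-E$ has rank at most $\mu:=d-1$. By the Jordan form there is $\vartheta\in\,]0,1[$ with
\[
\norm{\Lambda^jE}\le C\vartheta^j\quad(j\ge0),\qquad\norm{\Lambda^{-j}(I-E)}\le Cj^{\mu-1}\quad(j\ge1),
\]
where negative powers are taken on the range of $I-E$.

For small $\eta>0$ put $\delta_k=\eta(k+1)^{-\mu}$ and $n_k=\lceil1/\delta_k\rceil$, $k\ge0$. On the set of sequences with $\norm{e_k}\le\delta_k$ consider the Lyapunov--Perron operator
\[
(\mathcal Te)_k=\sum_{0\le j<k}\Lambda^{k-1-j}E\,R_{n_j}(e_j)-\sum_{j\ge k}\Lambda^{k-1-j}(I-E)R_{n_j}(e_j).
\]
We have
\[
\norm{(\mathcal Te)_k}\le C\eta^2\Bigl(\sum_{j<k}\vartheta^{k-1-j}(j+1)^{-2\mu}+\sum_{j\ge k}(j+1)^{-\mu-1}\Bigr)\le C\eta\,\delta_k,
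\]
with $C$ independent of $\eta$. So for small $\eta$ the operator maps this set into itself. The set is convex and compact in the product topology, and $\mathcal T$ is continuous by dominated convergence. By the Schauder--Tychonoff theorem it has a fixed point. A fixed point satisfies $e_{k+1}=\Lambda e_k+R_{n_k}(e_k)$, that is,
\[
p+e_{k+1}=P_{n_k}(p+e_k,\theta(e_k)).
\]

Concatenate the corresponding rounds into a signal $\sigma$. During round $k$, the unforced trajectory from $p+e_0$ is within $C\delta_k$ of the range of $\bar x$. For small $\eta$ it therefore stays in a compact subset of $\R^d\setminus\{0\}$ on which the cutoff has no effect.

Round $k$ begins no earlier than $kT/2$, and its cells have length at least $c\eta(k+1)^{-\mu}$. So for $C$ large the integral of $C(1+t)^\mu$ over each cell is at least $N^2$. An interval meets at most two cells that it does not contain. Hence $\sigma\in\cS(C(1+t)^\mu,2N^2)$.
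\end{proof}

\subsection{Input-to-state stability}
The next lemma is a form of the familiar description of ISS by stability and an asymptotic gain \cite{SW}. We prove it because our classes of signals need not be shift-invariant.

\begin{lemma}\label{l:iss}
Let Assumption \ref{a:main}\textup{(ii)} hold, let $\cS'\subset\cS$ be nonempty, and put
\[
G(r,s,t)=\sup\{\norm{x(t')}:t'\ge t,\ \norm{x_0}\le r,\ \norm v_\infty\le s,\ \sigma\in\cS'\}.
\]
Suppose that for each $\eps>0$ there is $\delta>0$ such that $G(\delta,\delta,0)\le\eps$ and $\lim_{t\to+\infty}G(r,\delta,t)\le\eps$ for all $r$. Then \eqref{e:sys} is uniformly ISS over $\cS'$.
\end{lemma}

\begin{proof}
The functions $G(s,s,0)$ and $\gamma(s)=\sup_r\lim_tG(r,s,t)$ are finite and nondecreasing, and they tend to $0$ with $s$. Choose $\chi\in\mathcal K_\infty$ with $\chi(s)\ge\max\{G(s,s,0),\gamma(2s)\}$, and put
\[
b(r,t)=\sup_{s\ge0}\max\{G(r,s,t)-\chi(s),0\}.
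\]
This function is nondecreasing in $r$ and nonincreasing in $t$. The values $s\ge r$ contribute nothing, so $b(r,t)\le G(r,r,0)$.

For $s\in[s_0,2s_0]$ we have $G(r,s,t)-\chi(s)\le G(r,2s_0,t)-\gamma(2s_0)$, and the limit of the right side in $t$ is nonpositive. Finitely many such intervals cover $[\delta,r]$. Hence $\lim_tb(r,t)\le\gamma(\delta)$ for every $\delta>0$, and so this limit is $0$. A function with these properties is majorized by some $\beta\in\mathcal{KL}$. By causality, $\norm v_\infty$ may be replaced by $\norm v_{[0,t]}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iss}]
Clearly (c) implies (a). Assume (a). Constant signals lie in $\cS(\nu)$, so all subsystems are GAS. By \eqref{e:thr}, $\cS(C(1+t)^{d-1})\subset\cS(\nu)$ for every $C$, so Proposition \ref{p:follow} excludes cycles. This is (b). Note that (c) also implies (b) without the $C^2$ hypothesis, because a uniform $\mathcal{KL}$ estimate passes to relaxed trajectories.

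Assume (b). By Theorem \ref{t:pb}, no relaxed trajectory stays forever in a compact subset of $\R^d\setminus\{0\}$. For $d=2$, apply that theorem after adjoining $\dot x_3=-x_3$ to each subsystem, and note that $x_3\equiv0$ on a cycle. By the Arzel\`a--Ascoli theorem, each such compact set is left within a uniformly bounded time.

Put $R=c_0+2$ and fix $\eps\in\,]0,1[$. Choose $\delta_1\le\eps$ such that unforced trajectories from $B_{\delta_1}$ stay in $B_\eps$. Unforced trajectories from $B_R$ are uniformly bounded, so they enter any given ball about the origin within a uniformly bounded time. By Assumption \ref{a:main}(i) there is thus $T>0$ such that all of them lie in $B_{\delta_1/2}$ at time $T$.

By Assumption \ref{a:main}(ii) and Gronwall's inequality there is a positive $\delta\le\delta_1$, with $\chi_0(\delta)\le1$, such that inputs bounded by $\delta$ displace trajectories from $B_R$ by at most $\delta_1/2$ on $[0,T]$. Consider such inputs. Since $\cS$ is shift-invariant, a trajectory from $B_R$ lies in $B_{\delta_1}$ at times $T,2T,\dots$, and a trajectory from $B_{\delta_1}$ stays in $B_{2\eps}$. A trajectory from $B_r$ reaches $B_R$ within a time that depends only on $r$. Lemma \ref{l:iss} now gives (c).
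\end{proof}

\subsection{The examples}
All our examples have the form
\begin{equation}\label{e:temp}
\dot z_j=\bigl(b_j(z)\pm\iota_j-\kappa W(z)\bigr)z_j+v_j,\qquad W(z)=\sum_j(|z_j|^2-1)^2.
\end{equation}
Here $z$ lies in $\R^2$, $\R^3$ or $\mathbb C^2$, and $(\iota_1,\iota_2,\iota_3)=(1,-1,0)$. The polynomials $b_j$ satisfy $\operatorname{Re}b_1=\operatorname{Re}b_2$ and $|\operatorname{Re}b_j|\le C(1+\norm z^4)$. Let
\[
\cB=\{z:\tfrac12\le|z_j|\le\tfrac32\text{ for all }j\}.
\]

\begin{lemma}\label{l:temp}
For all large $\kappa$, system \eqref{e:temp} satisfies Assumption \ref{a:main}, and every unforced solution either tends to $0$ or eventually stays in $\cB$. Suppose in addition that $\nu$ is a rate such that no $\sigma\in\cS(\nu)$ admits an unforced solution in $\cB$ on a half-line $[t_0,+\infty[$. Then the system is uniformly ISS over $\cS(\nu,\No)$ for every $\No$.
\end{lemma}

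\begin{proof}
Off the interior of $\cB$ we have $W\ge c(1+\norm z^4)$. For large $\kappa$ we therefore have there $\operatorname{Re}b_j+1-\kappa W\le-1-\norm z^2$, and hence
\begin{equation}\label{e:diss}
\tfrac d{dt}\norm z\le-\norm z-\norm z^3+\norm v.
\end{equation}
In particular this holds for $\norm z\le1/2$ and for $\norm z\ge3$, which gives Assumption \ref{a:main}. Along an unforced solution each $|z_j|$ is eventually at most $3/2$. If some $|z_j|$ is ever at most $1/2$, then it remains so and $z\to0$. This proves the first assertion.

For $\norm v_\infty\le1$, the cubic term in \eqref{e:diss} gives $\norm{z(1)}\le R$ with $R$ independent of $z(0)$ and $\sigma$. The set $\cS(\nu,\No)$ is compact in $L^1_{\mathrm{loc}}$, and solutions depend continuously on $\sigma$ in that topology and on $z(1)$. By hypothesis every unforced solution from time $1$ tends to $0$. So there is $T$ such that all unforced solutions with $z(1)\in B_R$ and $\sigma\in\cS(\nu,\No)$ visit $\{\norm z<1/4\}$ by time $T$.

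If $\norm v_\infty\le\delta$ with $\delta<1/2$ small, every forced solution therefore visits $B_{1/2}$ by time $T$. By \eqref{e:diss} it then stays there and satisfies $\norm{z(t)}\le e^{T-t}+\delta$ for $t\ge T$. Also $G(\delta,\delta,0)\le\delta$. Apply Lemma \ref{l:iss}.
\end{proof}

On $\cB$ put $\xi_j=\ln|z_j|$ and $r=\xi_1+\xi_2$, so that $c\norm\xi^2\le W\le C\norm\xi^2$. Along an unforced solution in $\cB$ we have $\frac d{dt}(\xi_1-\xi_2)=\pm2$. The integral of $(\xi_1-\xi_2)^2$ over an interval of length $h$ without switches is therefore at least $h^3/3$. By convexity of $h\mapsto h^3$,
\begin{equation}\label{e:loss}
\int_s^tW\ge\frac{c\,(t-s)^3}{(\Ns(s,t)+1)^2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:ex}]
By Lemma \ref{l:temp} we may increase $t_0$ so that the solution lies in $\cB$. The constants below do not depend on $\kappa$ or on the solution. We have $\dot r=-2\kappa W$, and $r$ is bounded. So $W$ is integrable along the solution. It is also uniformly continuous in time, so $\xi\to0$. With \eqref{e:loss} we get
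\[
r(t)=2\kappa\int_t^{+\infty}W>0.
\]

If $d=2$, then $\dot r\le-c\kappa r^2$ gives $r(t)\le C/(\kappa t)$ for large $t$.

If $d=3$, put $\zeta=\xi_3-r/2$. Then $\dot\zeta=e^{2\xi_1}+e^{2\xi_2}-2\ge2r$ and $\zeta\to0$. Hence $Y(t)=\int_t^{+\infty}r\le|\zeta(t)|/2$, and so $\dot r\le-c\kappa Y^2$. With this $c$, the function $r^2-\frac23c\kappa Y^3$ is nonincreasing and tends to $0$, so it is nonnegative. Thus $-\dot Y=r\ge c\kappa^{1/2}Y^{3/2}$, which gives $Y(t)\le C/(\kappa t^2)$ for large $t$. As $r$ decreases, $r(t)\le2Y(t/2)/t\le C/(\kappa t^3)$.

In both cases $\int_{t/2}^tW\le C\kappa^{-2}t^{3-2d}$ for large $t$. By \eqref{e:loss}, $\Ns(t/2,t)+1\ge c\kappa t^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Let $L=\liminf_{t\to+\infty}\nu(t)/t^{d-1}<+\infty$. Every $\sigma\in\cS(\nu)$ satisfies $\Ns(0,t)\le\No+t\nu(t)$ for some $\No$, so $\liminf t^{-d}\Ns(0,t)\le L$. Take \eqref{e:ex} with $\kappa$ large and $c_*\kappa>L$. Proposition \ref{p:ex} and Lemma \ref{l:temp} give uniform ISS over each $\cS(\nu,\No)$. Since $(1,\dots,1)$ is a cycle, Proposition \ref{p:follow} gives a signal for which ISS fails.
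\end{proof}

\begin{proof}[Proof of Proposition \ref{p:four}]
Take \eqref{e:temp} on $\mathbb C^2$ with $\Omega(z)=(2-\operatorname{Re}z_1)(2-\operatorname{Re}z_2)$ and
\[
b_j=\mathrm i\,\alpha_j\Omega+\tfrac14(3-\Omega)(\norm z^2-2),\qquad(\alpha_1,\alpha_2)=(1,\alpha).
\]
The average of the two subsystems preserves the torus $|z_1|=|z_2|=1$. So a relaxed trajectory stays on it, and the system is not uniformly ISS over $\cS$.

We choose $\alpha$ by the usual category argument for Liouville rotations. On the torus put
\[
a(\theta)=\frac3{(2-\cos\theta_1)(2-\cos\theta_2)}-1=\sum_{n\in\mathbb Z^2\setminus\{0\}}(2-\sqrt3)^{|n_1|+|n_2|}e^{\mathrm i\langle n,\theta\rangle}.
\]
Say that a function $H$ has a \emph{valley of depth $D$} if $H(t_1),H(t_3)\ge H(t_2)+D$ for some $t_1<t_2<t_3$. Call $T$ \emph{good} for $\alpha$ if, for every $\theta$, the function
\begin{equation}\label{e:birk}
[0,T]\ni\tau\longmapsto\int_0^\tau a\bigl(\theta+s(1,\alpha)\bigr)\,ds
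\end{equation}
has a valley of depth $T^{2/3}$.

Fix coprime positive integers $k,l$. The Fourier terms with $ln_1+kn_2=0$ sum to $\Psi'(l\theta_2-k\theta_1)$, where $\Psi$ is smooth, $2\pi$-periodic and nonconstant. The others have $|n_1+n_2k/l|\ge1/l$, so they sum to the derivative of a smooth function on the torus in the direction $(1,k/l)$. Let $\alpha=k/l+\delta$ with $4\pi<l\delta T<8\pi$. Then \eqref{e:birk} equals
\[
\frac{\Psi(\psi+l\delta\tau)-\Psi(\psi)}{l\delta}+O(1),\qquad\psi=l\theta_2-k\theta_1,
\]
with an error bound that depends only on $k$ and $l$. The argument of $\Psi$ covers two full periods. So there is a valley of depth $T(\max\Psi-\min\Psi)/(8\pi)-O(1)$, and $T$ is good if it is large. Hence, for each $T_0$, the numbers $\alpha>0$ with a good $T\ge T_0$ contain a dense open set. By Baire's theorem we may fix $\alpha$ with arbitrarily large good $T$.

Suppose that an unforced solution with $\sigma\in\cS(\nu,\No)$ lies in $\cB$ for $t\ge t_0$. Its arguments $\theta_j=\arg z_j$ satisfy $\dot\theta=\Omega\,(1,\alpha)$, and $\Omega\ge1/4$. Put $H(t)=\int_{t_0}^ta(\theta)\Omega\,dt'$. For every good $T$, this function has a valley of depth $T^{2/3}$ at some times $t_1<t_2<t_3$ in $[t_0,t_0+4T]$.

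On $\cB$ we have $\dot H=3-\Omega+O(\norm\xi)$ and $\norm z^2-2=2r+O(\norm\xi^2)$. Therefore, for large $\kappa$,
\[
\dot r=\tfrac12(3-\Omega)(\norm z^2-2)-2\kappa W=\dot Hr+O(W)-2\kappa W\le\dot Hr-W.
\]
Integrating $\frac d{dt}(re^{-H})\le-We^{-H}$ over $[t_1,t_3]$, and using that $r$ is bounded, we get
\[
\int_{t_1}^{t_3}We^{H(t_2)-H}\le Ce^{-T^{2/3}}.
\]
Since $\dot H$ is bounded, for large $T$ we have $t_2+1\le t_3$ and $\int_{t_2}^{t_2+1}W\le Ce^{-T^{2/3}}$. By \eqref{e:loss} the same integral is at least $c\,(\No+1+e^{\sqrt{t_0+4T}})^{-2}$. This is impossible for large $T$.

Lemma \ref{l:temp} now gives Assumption \ref{a:main} and uniform ISS over each $\cS(\nu,\No)$. Since $\cS(C(1+t)^3)\subset\cS(\nu)$ for every $C$, Proposition \ref{p:follow} shows that there is no cycle.
\end{proof}

\end{document}
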